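# Procrastinating with Confidence, Briefly: A Short Proof of the Adaptive Runtime Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Procrastination with Confidence (SPC) is an anytime algorithm configuration procedure due to Kleinberg, Leyton-Brown, Lucier and Graham. Their main theorem concerns a finite set of configurations. It says that SPC finds an approximately optimal one in time governed by the sum of the costs of testing the individual configurations. The known proof controls entire empirical distribution functions using empirical process theory. We give a short proof that instead compares SPC's confidence bound with sums of independent random variables, and needs only the inequalities of Markov, Chernoff and Ville. For accuracy parameters in $(0,1]$, we obtain the original time bound without its iterated logarithm. The failure probability is polynomially small in the number of iterations, and all constants are absolute.

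## 1 Introduction

A parameterized solver can be fast or slow on a distribution of inputs, depending on how its parameters are set. Algorithm configuration seeks a good setting by experiment. Heuristic configurators such as ParamILS and SMAC (Hutter et al., 2009, 2011) do this well in practice. Structured Procrastination (Kleinberg et al., 2017) does it in nearly optimal worst-case time, by interrupting slow runs and returning to them later.

Kleinberg et al. (2019) made this method adaptive. Their procedure, SPC, always works on the configuration whose mean runtime has the smallest lower confidence bound. Their main result (Theorem 3.4) charges each poor configuration only for the accuracy needed to recognize that it is poor. This paper gives a simpler proof of that result for the same procedure.

### 1.1 The Original Analysis

SPC computes its confidence bound by shrinking an empirical tail function and integrating it. The original analysis, which is the only one we know of, follows this definition closely.

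- To show that the bound is valid, it proves that the shrunken tail lies below the true tail everywhere. This uses an empirical process inequality of Wellner (1978) at each dyadic level of tail probability (Lemmas 3.2 and 3.3 there).
- Two further lemmas relate the bound to the time spent (Lemmas 3.5 and 3.6).
- A separate argument selects a threshold with a prescribed tail probability. It shows that the bound becomes accurate once the sample and the current cap are large enough relative to that threshold (Lemma 3.7).

A counting argument then gives the theorem.

### 1.2 Our Contributions

Our proof never compares an empirical distribution function with the true one. It rests on two deterministic observations.

First, SPC's shrinkage rule lies above an affine function. Integrating gives a lower bound on the confidence bound in terms of a sum of capped runtimes. This inequality holds for *every* cap, including caps that SPC has not yet tried. We therefore need no quantiles, and no cases according to how far the current cap has grown. One choice of cap bounds the number of samples and another bounds their cost.

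Second, by the triangle inequality, the total shrinkage is at least a multiple of the Euclidean norm of the truncated sample. An invalid confidence bound therefore forces a simple product supermartingale to be large. This replaces the empirical process argument and handles all sample sizes at once.

The original Lemma 3.7 gives bounds in expectation. To obtain an explicit failure probability that is uniform over termination times, we also account for the first few iterations, when the confidence bounds are not yet reliable.

### 1.3 Other Related Work

We keep the overall plan of Kleinberg et al. (2019), which follows the analysis of optimistic bandit algorithms (Auer et al., 2002). We also keep their use of concentration for capped runtimes, their geometric sum over doubling caps, and their final counting idea. Combining Markov's inequality with a cap of order $\mathrm{OPT}/\delta$ comes from LeapsAndBounds (Weisz et al., 2018). Product supermartingales and quadratic bounds on the logarithm are standard in mean estimation (Catoni, 2012; Waudby-Smith & Ramdas, 2024; Sakhi et al., 2024). Our contribution is the reduction of SPC's analysis to these tools.

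LeapsAndBounds and CapsAndRuns (Weisz et al., 2018, 2019) also have instance-dependent guarantees, but they take the target accuracy as input. Utilitarian configuration (Graham et al., 2023) is anytime but has a different objective. These analyses do not yield the theorem considered here.

## 2 Model

Let $N$ be a set of $n<\infty$ configurations and $\Gamma$ a distribution over instances. Configuration $i$ takes time $R(i,j)\ge\kappa_0>0$ on instance $j$. Write

$$R(i)=\mathbb E_{j\sim\Gamma}[R(i,j)],\qquad R_\theta(i)=\mathbb E_{j\sim\Gamma}[\min\{R(i,j),\theta\}].$$

Let $i^*$ attain $\mathrm{OPT}=\min_iR(i)$, which we assume is finite. A run with cap $\theta$ costs $\min\{R(i,j),\theta\}$, and a repeated run starts from scratch. We need no global cutoff. If one is imposed, $R(i,j)$ denotes the truncated runtime, and a run that reaches the cutoff counts as finished.

**Definition 2.1.** For $\varepsilon,\delta\in(0,1]$, configuration $i$ is *$(\varepsilon,\delta)$-optimal* if some $\theta$ satisfies both $R_\theta(i)\le(1+\varepsilon)\mathrm{OPT}$ and $\Pr_j[R(i,j)>\theta]\le\delta$. If no such $\theta$ exists, $i$ is *$(\varepsilon,\delta)$-suboptimal*.

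Besides Markov's inequality, we use two textbook facts.

- **Chernoff's bound.** If $U_1,\dots,U_r\in[0,\phi]$ are i.i.d. with mean $\mu$ and $0<\eta<1$, then $\Pr[\sum_\ell U_\ell\le(1-\eta)r\mu]\le\exp(-\eta^2r\mu/(2\phi))$.
- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever reaches a level $A>0$ with probability at most $1/A$.

All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 3 Structured Procrastination with Confidence

### 3.1 Description of the algorithm

Each configuration has a tester that reads an i.i.d. stream of instances. Different testers may share a stream. Fix a tester, and let $X_\ell$ be its configuration's runtime on the $\ell$th instance. The tester stores:

- the number $r$ of *active* instances (those run at least once), initially $0$;
- a cap $\theta$, initially $\kappa_0$;
- a first-in, first-out queue of *pending* instances, each with a cap;
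- for each $\ell\le r$, the duration $Y_\ell$ of the latest run on instance $\ell$.

In iteration $t$, the tester's queue capacity is

$$q=\max\bigl\{1,\lceil c\log_2(t\max\{1,\log_2r\})\rceil\bigr\}.$$

The original pseudocode has $c=25$ and the original text has $c=50$; we allow either. For $1\le m\le r$, let $k=\lfloor\log_2(r/m)\rfloor$ and define

$$\sigma(m)=\sqrt{\frac{9\cdot2^k\ln(t\max\{1,k\})}{r}},\qquad b(m)=\begin{cases}m/(1+\sigma(m))&\text{if }\sigma(m)\le1/2,\\0&\text{otherwise,}\end{cases}$$

with $b(0)=0$. The tester's lower confidence bound is $L=\kappa_0$ if $r=0$, and otherwise

$$L=\frac1r\int_0^\infty b(m(x))\,dx,\qquad\text{where }m(x)=\#\{\ell\le r:Y_\ell>x\}.$$

In the original notation, $b(m)=r\beta(m/r,r,t)$. The maxima with $1$ settle boundary cases in which the original formulas degenerate.

In each iteration, SPC selects a tester with the smallest $L$. If its queue has fewer than $q$ entries, the tester activates its next instance. Otherwise it *retries*: it removes the head of the queue and sets $\theta$ to that entry's cap. In both cases it runs the instance with cap $\theta$. If the run times out, the instance is appended to the queue with cap $2\theta$.

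When stopped, SPC returns the *leader*, a configuration with the most active instances. Ties are broken arbitrarily. The original text and pseudocode differ in a few further details, and Appendix A shows that these do not affect the proof.

Throughout, the values $r,L,q$ in an iteration are those at its start. Three facts follow from the definitions.

**(F1)** By induction, the queued caps are nondecreasing from head to tail and lie in $[\theta,2\theta]$. So $\theta$ never decreases and at most doubles in an iteration. Also $Y_\ell\le\min\{X_\ell,\theta\}$, and for a pending instance $Y_\ell$ is at least half its queued cap.

**(F2)** Since $q$ never decreases, at most $q$ instances are pending. All other active instances have $Y_\ell=X_\ell$.

**(F3)** The function $\sigma$ is nonincreasing. Since $r/(2m)<2^k\le r/m$ and $25/\ln2>36$,

$$\frac{9\ln t}{2m}\le\sigma(m)^2\le\frac q{4m}.$$

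### 3.2 Justification of the lower confidence bound

From now on, all lemmas and proofs measure time in units of $\mathrm{OPT}$. Thus $\mathrm{OPT}=1$ and $\kappa_0\le1$. We let $s$ be an integer exceeding a sufficiently large absolute constant. Note that $q=O(\ln s)$ during the first $s^7$ iterations.

We first show that the confidence bound is never much too small.

**Lemma 3.1.** *For every tester, every iteration, and all $\phi>0$ and $0<\eta<1$,*

$$(1-\eta)\sum_{\ell\le r}\min\{X_\ell,\phi\}\le rL+\frac{2q\phi}{\eta}.$$

*Proof.* We have $b(m)\ge m-\sqrt{mq}$. Indeed, for $m<q$ the right side is at most $0$. For $m\ge q$, (F3) gives $\sigma(m)\le1/2$ and $b(m)\ge m(1-\sigma(m))\ge m-\sqrt{mq}$.

Since $\sqrt{mq}\le\eta m+q/\eta$, it follows that $(1-\eta)m\le b(m)+q/\eta$. By (F2),

$$(1-\eta)\,\#\{\ell\le r:X_\ell>x\}\le(1-\eta)m(x)+q\le b(m(x))+2q/\eta.$$

Integrate over $x\in[0,\phi]$. ∎

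Next we show that the optimal configuration's bound is rarely too large.

**Lemma 3.2.** *With probability $1-O(s^{-3/4}\ln s)$, the tester of $i^*$ has $L\le1$ in every iteration $t$ with $s<t\le s^7$.*

*Proof.* Suppose that $L>1$ in such an iteration. Choose $x_0$ with $\int_0^{x_0}b(m(x))\,dx=r$. The integrand is positive somewhere beyond $x_0$. By monotonicity, $m(x)\ge1$ and $\sigma(m(x))\le1/2$ on $[0,x_0]$. Put $a=\sqrt{2\ln s}$. For $m=m(x)$ on this interval, (F3) gives

$$\tfrac23m\le b(m)\le m-\tfrac23m\,\sigma(m)\le m-a\sqrt m.\tag{1}$$

Let $Z$ be the vector $(\min\{Y_\ell,x_0\})_{\ell\le r}$. It is the integral over $[0,x_0]$ of the vector $(\mathbf 1\{Y_\ell>x\})_{\ell\le r}$, which has $m(x)$ ones. Hence $\|Z\|_1=\int_0^{x_0}m(x)\,dx$, and the triangle inequality gives $\|Z\|_2\le\int_0^{x_0}\sqrt{m(x)}\,dx$. Integrating (1) yields

$$r+a\|Z\|_2\le\|Z\|_1\le\tfrac32r.$$

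In particular, $1\le\|Z\|_2\le2s^7$. So one of the $O(\ln s)$ numbers $\lambda=a2^{-h}$, for integers $0\le h\le\lceil\log_2(2s^7)\rceil$, satisfies $u:=\lambda\|Z\|_2\in[a/2,a]$. Using $X_\ell\ge Z_\ell$ and $\ln(1+z)\ge z-z^2/2$ for $z\ge0$, we get

$$\sum_{\ell\le r}\bigl(\ln(1+\lambda X_\ell)-\lambda\bigr)\ge\lambda(\|Z\|_1-r)-\frac{u^2}2\ge au-\frac{u^2}2\ge\frac{3a^2}8=\frac34\ln s.$$

Thus $\prod_{\ell\le r}\bigl((1+\lambda X_\ell)e^{-\lambda}\bigr)\ge s^{3/4}$. For each fixed $\lambda$, this product is a nonnegative supermartingale in $r$, because $\mathbb EX_\ell=1$ and $(1+\lambda)e^{-\lambda}\le1$. Apply Ville's inequality and take a union bound over $\lambda$. ∎

### 3.3 Running time analysis

Fix $\varepsilon,\delta\in(0,1]$. Let $S$ be the set of $(\varepsilon,\delta)$-optimal configurations, and put $V=\varepsilon^{-2}\delta^{-1}$. For $i\in S$, set $V_i=V$. For $i\notin S$, choose any $\varepsilon_i,\delta_i\in(0,1]$ such that $i$ is $(\varepsilon_i,\delta_i)$-suboptimal and

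$$V_i:=\varepsilon_i^{-2}\delta_i^{-1}\le V.$$

The pair $(\varepsilon,\delta)$ is always a valid choice. SPC knows none of these parameters.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every $t_0\ge1$, the following holds with probability at least $1-Ct_0^{-1/9}$, simultaneously for all $t\ge t_0$. If the first $t$ iterations of SPC take total time at least*

$$C\cdot\mathrm{OPT}\cdot\ln t\cdot\sum_{i\in N}V_i,$$

*then the leader after iteration $t$ is $(\varepsilon,\delta)$-optimal.*

This implies Theorem 3.4 of Kleinberg et al. (2019). Their conditions $\varepsilon_i\ge\varepsilon$ and $\delta_i\ge\delta$ give $V_i\le V$. Their bound has the larger factors $\log_2(t\log_2(1/\delta_i))$ in place of $\ln t$, where the inner logarithm is read as at least $1$.

The proof uses two consequences of Lemma 3.1. The first limits how many instances a suboptimal configuration can have while it still looks promising.

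**Lemma 3.4.** *Let $i\notin S$. With probability at least $1-s^{-8}$, its tester has $r=O(V_i\ln s)$ in every iteration $t\le s^7$ in which it has $L\le1$.*

*Proof.* Put $\phi=2/\delta_i$ and $\eta=\varepsilon_i/5$. Then $R_\phi(i)>1+5\eta$. Otherwise Markov's inequality would give $\Pr[X_1>\phi]\le R_\phi(i)/\phi\le\delta_i$, and $i$ would be $(\varepsilon_i,\delta_i)$-optimal. By Chernoff's bound, for each fixed $r$ the inequality

$$\sum_{\ell\le r}\min\{X_\ell,\phi\}\ge(1-\eta)(1+5\eta)r$$

fails with probability at most $e^{-r/(100V_i)}$. So, with probability at least $1-s^{-8}$, it holds for all $r$ with $1500V_i\ln s\le r\le s^7$.

Since $\eta\le1/5$, we have $(1-\eta)^2(1+5\eta)\ge1+\eta$. For $r$ in this range and $L\le1$, Lemma 3.1 therefore gives $(1+\eta)r\le r+2q\phi/\eta$. That is, $r\le100qV_i=O(V_i\ln s)$. ∎

The second consequence converts instances into time.

**Lemma 3.5.** *After any iteration, consider a configuration $i$ that has been selected at least once. Let $\theta_i$ be its cap and $T_i$ the total time spent on it.*

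*(a) $T_i\le6rL+25q\theta_i$, where $r,L,q$ are the values at its last selection.*

*(b) Either $\theta_i=\kappa_0$, or $\theta_i\le3rL/q$, where $r,L,q$ are the values at one of its selections.*

*Proof.* (a) Successive caps on an instance double. So the timed-out runs on instance $\ell$ cost at most $2\min\{X_\ell,\theta_i\}$ in total, and all runs on it cost at most $3\min\{X_\ell,\theta_i\}$. Lemma 3.1 with $\phi=\theta_i$ and $\eta=1/2$ bounds the cost of the first $r$ instances by $6rL+24q\theta_i$. The last selection may activate one more instance, at cost at most $\theta_i$.

(b) Only retries change the cap, so suppose there was one and consider the last. The queue then held $q$ instances, each with $Y_\ell\ge\theta_i/2$ by (F1). For $x<\theta_i/2$ we thus have $m(x)\ge q$, and so $b(m(x))\ge2q/3$ by (F3). Hence $rL\ge q\theta_i/3$. ∎

*Proof of Theorem 3.3.* It suffices to prove the implication for all $t\in[s^6,s^7]$ with failure probability $O(s^{-2/3})$. Indeed, let $s$ run through the powers of two, starting from the largest with $s^6\le t_0$. These intervals cover $[t_0,\infty)$, and the failure probabilities sum to $O(t_0^{-1/9})$. Small values of $t_0$ are covered by increasing $C$.

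Except with probability $O(s^{-2/3})$, all of the following hold:

- the conclusion of Lemma 3.2;
- the first $s$ runtimes of $i^*$ sum to at most $s^2$ (by Markov's inequality);
- if $n\le s^7$, the conclusion of Lemma 3.4 for every $i\notin S$.

Assume these events. Call the first $s$ iterations *early*, and the others up to $s^7$ *late*. The selected tester's bound is at most that of $i^*$, which is either $\kappa_0$ or at most the largest $Y_\ell$ of $i^*$. Hence the selected tester has

$$L\le1\ \text{ in late iterations},\qquad L\le M:=\min\{s^2,2^s\kappa_0\}\ \text{ in early iterations}.\tag{2}$$

Fix $t\in[s^6,s^7]$. After iteration $t$, let $r_i$ be the number of active instances of configuration $i$, let $\rho=\sum_ir_i$, and let $T$ be the total time spent.

*Step 1: $T=O(\rho+n\ln s)$.* We have $q\ge\ln s$ in late iterations and $r\le s$ in early ones. So (2) and Lemma 3.5 give $T_i=O(r_i+\ln s)$, with an extra $O(sM\ln s)$ for each of the at most $s$ configurations selected early. Therefore

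$$T=O(\rho+n\ln s+s^2M\ln s).$$

If $\kappa_0\le4^{-s}$, then $M\le2^{-s}$ and the last term is $O(1)$.

Suppose instead that $\kappa_0>4^{-s}$. By (2) and Lemma 3.5(b), all caps are $O(t)$. Each instance is thus run $O(\ln(t/\kappa_0))=O(s)$ times by its tester, and so

$$\rho=\Omega(t/s)=\Omega(s^5).\tag{3}$$

This absorbs the last term, which is at most $s^4\ln s$.

*Step 2: if the leader is not in $S$, then $\rho=O(\ln s\cdot\sum_iV_i)$.* If $n>s^7$, this is immediate from $\rho\le t<n\le\sum_iV_i$. So assume $n\le s^7$.

Let $D$ be the set of configurations that had $L>1$ at their last selection. We claim that the leader has more active instances than all of $D$ together. This is clear if $D$ is empty. Otherwise, (2) shows that those last selections were early, so $\sum_{i\in D}r_i\le s$. It also shows that $M>1$, so (3) applies. Moreover $n\le s$, because no tester with $L>1$ is selected while another still has its initial bound $\kappa_0$. The leader therefore has at least $\rho/n=\Omega(s^4)$ active instances. This exceeds $s$, which proves the claim. In particular, the leader is not in $D$.

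For $i\notin S\cup D$, either $r_i=0$ or Lemma 3.4 applies at its last selection. In both cases $r_i=O(V_i\ln s)$. This includes the leader, whose count is therefore $O(V\ln s)$. That count bounds $r_i$ for each $i\in S$, and it also bounds $\sum_{i\in D}r_i$. Summing proves Step 2.

Together, the two steps show that a leader outside $S$ forces $T=O(\ln t\cdot\sum_iV_i)$. Choose $C$ larger than the hidden constant. ∎

The guarantee can also be stated for a fixed time budget.

**Corollary 3.6.** *Suppose SPC is interrupted at a fixed time $T>0$ satisfying*

$$T\ge C\cdot\mathrm{OPT}\cdot\ln(1+T/\kappa_0)\cdot\sum_{i\in N}V_i.$$

*Then it returns an $(\varepsilon,\delta)$-optimal configuration with probability $1-O((T/\mathrm{OPT})^{-1/36})$.*

*Proof.* The iteration $t$ in progress satisfies $t\le1+T/\kappa_0$, and finishing its run changes no tester's count. We may assume $T$ is large. Let $s=\lfloor(T/3)^{1/4}\rfloor$. With probability at least $1-1/s$, the first $s$ runtimes of $i^*$ sum to at most $s^2$. The early bound in (2) then holds, so by Lemma 3.5(b) each of the first $s$ iterations takes time at most $3s^3$. Hence $t\ge s$. Apply Theorem 3.3 with $t_0=s$. ∎

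Thus a budget of $\widetilde O(\mathrm{OPT}\sum_iV_i)$ suffices. Taking every $V_i=V$ recovers the worst-case bound $\widetilde O(\mathrm{OPT}\cdot n/(\varepsilon^2\delta))$.

## 4 Conclusion

SPC defines its confidence bound through an empirical distribution function, but its guarantee follows from estimates on sums. An affine lower bound on the shrinkage rule controls both the number of instances and their cost. The triangle inequality reduces validity of the confidence bound to Ville's inequality. We have not tried to optimize the constants or the exponent in the failure probability.

## A Variants of the Specification

The text and pseudocode of Kleinberg et al. (2019) differ slightly. Section 3.1 takes the caps and recorded durations from the pseudocode, and the timing of updates from the text. The results also hold under each of the following alternatives.

**Recorded durations.** One may replace $Y_\ell$ by $\min\{X_\ell,\theta\}$. Facts (F1)–(F3) remain true, so the proofs are unchanged.

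**The iteration counter.** The pseudocode computes confidence bounds before incrementing $t$. This replaces $t$ by $t-1$ in the lower bound of (F3). That bound is used only in Lemma 3.2, where $t-1\ge s$.

**The queue capacity.** The pseudocode uses the capacity computed at the end of the tester's previous step. This is at most the current $q$, so (F2) still holds, and only Lemma 3.5(b) is affected.

Consider the last retry. Let $\tau$ be the iteration of the same tester's preceding selection, with values $r,L,q$. At the retry, the queue had at least $q$ entries, all with caps at least $\theta_i$. At least $q-1$ of these entries were already present at the start of iteration $\tau$. At that point, therefore, $m(x)\ge q-1$ for $x<\theta_i/2$.

If $\tau\ge e^{15}$, then $25/\ln2>36+1/15$ gives $q-1\ge36\ln(\tau\max\{1,\log_2r\})$. Hence $\sigma(m)\le1/2$ for $m\ge q-1$, and as before $\theta_i\le3rL/(q-1)$. If $\tau<e^{15}$, the cap has doubled only $O(1)$ times, so $\theta_i=O(\kappa_0)$. Thus Lemma 3.5(b) holds up to absolute constant factors, which affects only the constants in Theorem 3.3 and Corollary 3.6.
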